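\documentclass[aps,pre,onecolumn,a4paper,notitlepage]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem*{DecisionClustering}{Decision Clustering}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\softO}{\tilde{\mathcal{O}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Euc}{\mathrm{Euc}}
\newcommand{\Cheb}{\mathrm{Cheb}}
\newcommand{\rms}{\operatorname{rms}}

\begin{document}

\title{Nearly optimal quantum density peak clustering of finite-precision data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Magano, Buffoni, and Omar showed that $\softO(n^{3/2}H)$ quantum distance queries decide whether density peak clustering puts two of $n$ elements in the same cluster, where $H$ bounds the height of the trees of nearest-highers.
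We determine how far this can be improved when the data carry a limited amount of information.
If the distance matrix belongs to a known family of $2^{nb}$ matrices, we solve the problem with $\softO(\min\{n^{5/4}b^{1/2}H^{1/4},\,n^{3/2}H^{1/2}\})$ queries, for any kernel and without approximating the densities.
This covers $b$-bit records and, with $b=\bigO(d\log n)$, points of $\R^d$ whose distances are rounded to $\Theta(\log n)$ bits.
Our main result is a lower bound that matches up to a factor $n^{\epsilon}$, for every $\epsilon>0$, once $H$ exceeds a constant $C(\epsilon)$.
It holds for the step kernel on rounded Euclidean distances in every dimension $d\geq C(\epsilon)$, and for step and Gaussian kernels on exact Chebyshev distances in every dimension $d\geq C(\epsilon)\log n$.
Classical algorithms need $\Omega(n^2)$ queries in both settings.
All bounds concern queries and not running time.
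\end{abstract}

\maketitle

\section{Introduction}

Clustering is a basic way of finding structure in unlabelled data, and its cost is often dominated by comparing elements with one another.
The black-box model of Ref.~\cite{ABG} isolates this cost by counting calls to a distance oracle.
It is one of the few settings in quantum machine learning where both a speedup and its limits can be proved unconditionally.

Density peak clustering (DPC) \cite{RL} gives each of the $n$ elements a density and links it to the closest denser element, its \emph{nearest-higher}.
Cutting the long links leaves a forest, from which the clusters are read off.
Magano, Buffoni, and Omar \cite{MBO} studied the following local question about this forest.
\begin{DecisionClustering}
Given a distance oracle and two elements, determine whether DPC assigns both to one cluster.
\end{DecisionClustering}
\noindent
They answer it with $\softO(n^{3/2}H)$ quantum queries, where $H$ is the height of the forest and $\softO$ hides powers of $\log n$.
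This beats the classical $\bigO(n^2)$ only if $H\ll\sqrt n$, which they argue is typical of data with effective dimension above two.

More recently, Sousa and Magano \cite{SM} estimated the normalized densities to within $\eta$ and obtained $\softO(n/\eta+\sqrt nH)$ queries.
They also exhibited datasets whose clusters are recovered only if $\eta=\bigO(1/n)$, where this bound is again quadratic.
On the side of lower bounds, finding a vertex of maximum degree in an arbitrary graph takes $\Theta(n^{3/2})$ queries (see \cite{AK}, and also \cite{GMPR}).
Densities for the step kernel are degrees, so $n^{3/2}$ may look like the natural barrier for exact DPC.

An arbitrary graph, however, carries about $n$ bits per vertex.
The elements of a dataset usually have far fewer than $n$ features, and their distances are reported with few digits.
Suppose, then, that the distance matrix lies in a known family of at most $2^{nb}$ matrices.
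We show that the complexity of decision clustering is governed by
\begin{equation}
\T(n,b,H)=\min\left\{n^{5/4}\,b^{1/2}\,H^{1/4},\ n^{3/2}\,H^{1/2}\right\}.
\label{eq:T}
\end{equation}

First, $\softO(\T(n,b,H))$ queries suffice for every such family and every kernel (Claim~\ref{cl:upper}).
For polylogarithmic $b$ this is $\softO(n^{5/4}H^{1/4})$, which is polynomially below $n^2$ at every height.
Under the scaling $H=\bigO(n^{1/d_{\mathrm{eff}}})$ proposed in \cite{MBO}, the exponent then falls from $3/2+1/d_{\mathrm{eff}}$ to $5/4+1/(4d_{\mathrm{eff}})$.
The algorithm uses unrestricted classical computation between queries.

Second, and this is our main result, Eq.~\eqref{eq:T} cannot be improved by any power of $n$, even for geometric data (Claim~\ref{cl:lower}).
For every $\epsilon>0$ there is a constant $C$ such that $n^{-\epsilon}\T(n,d,H)$ queries are necessary whenever $C\leq H\leq n$, in two settings.
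One is the step kernel on points of $\R^d$, $d\geq C$, with distances rounded to $4\log_2 n$ or more bits.
The other is a step or Gaussian kernel on points of $\{0,\dots,8\}^d$, $d\geq C\log n$, with the exact Chebyshev distance.
In both, the classical complexity is $\Theta(n^2)$ (Claim~\ref{cl:classical}).

Our algorithm combines known ideas.
Learning by halving \cite{Littlestone} with quantum search is the basis of oracle identification \cite{Kothari}, which recovers the whole matrix with $\bigO(n^{3/2}b^{1/2})$ queries.
We stop learning early and correct rows only inside a search.
A similar balance between simplifying an instance and searching it appears in \cite{CKK,BKT}, and our accounting of successive searches follows \cite{Kothari,LinLin,BT}.

For the lower bound, the obstacle is that $nb$ bits are too few to give every density its own hard counting problem.
We let the densities share their counting problems, as the terms of a formula in disjunctive normal form (DNF) share variables.
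This requires a constant-width DNF on $q$ variables that needs almost $q$ quantum queries and has only $q^2$ terms.
Sherstov \cite{Sherstov} obtained complexity $q^{1-\epsilon}$ at constant width, but the resulting size bound is a power of $q$ that depends on $\epsilon$.
The complexity of small DNFs was left open in \cite{CKK}, and \cite{BKT} singled out quadratic size.
We give a self-contained proof of the version we need.

Section~\ref{sec:prelim} describes the model and the results we quote, and Section~\ref{sec:dpc} fixes the definition of DPC.
Section~\ref{sec:alg} contains the algorithm.
Section~\ref{sec:formula} constructs the formula, Section~\ref{sec:data} turns formulas into datasets, and Section~\ref{sec:lower} deduces the lower bounds.
Section~\ref{sec:concl} discusses what remains open.
Quoted results are called theorems.
Ours are called claims, and each is stated at the end of its proof.

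\section{Preliminaries}\label{sec:prelim}

\subsection{Data model}

The input is a symmetric non-negative $n\times n$ matrix $M$ whose entries are stored in binary.
A quantum query is the unitary $|i,j,c\rangle\mapsto|i,j,c\oplus M_{ij}\rangle$.
Algorithms must be correct with probability at least $2/3$.
They are promised that $M$ belongs to a known family $\mathcal C$ with $|\mathcal C|\leq2^{nb}$, where $b\geq1$.
There are two main examples.

\emph{Short records.}
Each element is a string of $b$ bits, and $M_{ij}$ is any known function of the $i$th and $j$th strings.
A special case, with $b=4d$, is the family $\Cheb(d)$ of matrices $M_{ij}=\|x_i-x_j\|_\infty$ with $x_i\in\{0,\dots,8\}^d$.

\emph{Rounded Euclidean distances.}
The elements are arbitrary points of $\R^d$, and the oracle returns $w$ bits of their distance.
Taking the last bit as the unit of length, we obtain the family $\Euc(d,w)$ of matrices
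\begin{equation}
M_{ij}=\lfloor\|x_i-x_j\|_2\rfloor<2^w .
\end{equation}
Such a matrix is determined by the signs of the at most $n^22^w$ quadratic polynomials $\|x_i-x_j\|_2^2-s^2$, for integers $0\leq s<2^w$, in $nd$ variables.
Any $m$ quadratics in $v$ variables, $m\geq v\geq2$, have at most $(100m/v)^v$ sign patterns \cite[Theorem 6.2.1]{Matousek}, and for $m<v$ they have at most $3^v$.
Hence we may take $b=\bigO(d(w+\log n))$.

\subsection{Quantum search and composition}

We use four standard search routines.
The last one is minimum finding applied to prefixes of length $1,2,4,\dots$.

\begin{theorem}[Search and counting, \cite{BBHT,BCWZ,BHMT,DH}]\label{thm:search}
Consider a list of $s\leq n^2$ items, an unknown number $e$ of which are marked.
Each of the following can be done with failure probability at most $n^{-20}$.
\begin{enumerate}
\item[(i)] Given $1\leq t\leq s$, use $\softO(\sqrt{s/t})$ queries and find a marked item if $e\geq t$.
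\item[(ii)] Given $u\geq\max\{e,1\}$, use $\softO(\sqrt{su})$ queries and find all marked items.
\item[(iii)] Given $1\leq E\leq s$, use $\softO(\sqrt{s/E})$ queries and output $\tilde e\geq0$ with $|\tilde e-e|\leq2\pi\sqrt{eE}+\pi^2E$.
\item[(iv)] Find the first marked item, or report that there is none, with $\softO(\sqrt{r+1})$ queries. Here $r$ is the number of items before it, and $r=s$ if there is none.
\end{enumerate}
\end{theorem}

Write $Q(f)$ for bounded-error quantum query complexity and $f\circ g$ for composition on disjoint blocks of variables.
Let $\mathrm{OR}_L$ be the OR of $L$ bits, under the promise that at most one of them is $1$.
For even $G\geq8$, let $\mathrm{GAP}_G$ be the partial function of $G$ bits that equals $0$ at Hamming weight $G/2$ and $1$ at weight $G/2+4$.

\begin{theorem}[Composition and basic lower bounds]\label{thm:comp}
For possibly partial Boolean functions, $Q(f\circ g)=\Theta(Q(f)Q(g))$ \cite{HLS,Reichardt,Kimmel}.
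Moreover, $Q(\mathrm{XOR}_h)=\Omega(h)$ \cite{BBCMW}, $Q(\mathrm{OR}_L)=\Omega(\sqrt L)$ \cite{BBBV}, and $Q(\mathrm{GAP}_G)=\Omega(G)$ \cite{NW}.
\end{theorem}

\section{Density peak clustering}\label{sec:dpc}

DPC has three known parameters: a kernel $\chi\geq0$ and thresholds $\delta_c$ and $\rho_c$.
The density of element $i$ is
\begin{equation}
\rho(i)=\sum_j\chi(M_{ij}).
\end{equation}
The step kernel equals $1$ below a cutoff $d_c$ and $0$ from $d_c$ on.
The Gaussian kernel is $\chi(x)=\exp(-x^2/d_c^2)$.

The nearest-higher of $i$ minimizes $M_{ij}$ among the $j$ with $\rho(j)>\rho(i)$.
We break ties by index, although our lower bounds hold for any rule.
If the nearest-higher exists and lies within distance $\delta_c$, it is the \emph{parent} of $i$.
An element without a parent is a root if its density exceeds $\rho_c$, and an outlier otherwise.
The parent relation defines a forest, and the clusters are the trees that end in roots.
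Throughout, $1\leq H\leq n$ is an upper bound on the number of edges in a chain of parents.

To solve decision clustering, it is enough to follow the parents from each of the two given elements, and to learn the last element of each chain together with its density.

\section{Quantum algorithm}\label{sec:alg}

Reading a row of $M$ takes $n$ queries, but correcting a good prediction of it takes fewer.
We first learn a prediction with about $E$ mistakes per row, where
\begin{equation}
E=\min\left\{n,\left\lceil b\sqrt{n/H}\right\rceil\right\}.
\end{equation}
Each of the three stages below costs $\softO(n\sqrt{HE})=\softO(\T(n,b,H))$ queries.

\emph{Stage 1: learning a prediction.}
If $E=n$, let $\hat M$ be arbitrary.
Otherwise, keep the set of matrices in $\mathcal C$ that agree with all entries recorded so far, and let $\hat M_{ij}$ be the most common value of the entry $(i,j)$ in this set.
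Search for an entry with $M_{ij}\neq\hat M_{ij}$, using Theorem~\ref{thm:search}(i) with $s=n^2$ and $t=nE$.
If one is found, record it, update $\hat M$, and repeat.
If not, stop and freeze $\hat M$.

Every recorded entry removes at least half of the remaining matrices, and $M$ is never removed.
So there are at most $nb+1$ searches.
They cost $\softO(nb\sqrt{n/E})$ in total, which is $\softO(n\sqrt{HE})$ because $E\geq b\sqrt{n/H}$.
In either case, the numbers $e_j$ of wrong entries in the rows of $\hat M$ satisfy $\sum_je_j\leq nE$.

\emph{Stage 2: sorting the rows by cost.}
Estimate each $e_j$ by Theorem~\ref{thm:search}(iii).
This costs $\softO(n\sqrt{n/E})$, which is within the bound for Stage 1 if $E<n$ and is $\softO(n)$ otherwise.
Since $2\pi\sqrt{eE}+\pi^2E\leq e/2+30E$, the known numbers $u_j=2\tilde e_j+60E$ satisfy $e_j\leq u_j\leq3e_j+120E$.
Split the elements into the $\bigO(\log n)$ classes $V_l=\{j:2^{l-1}<u_j\leq2^l\}$.
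Then
\begin{equation}
|V_l|\,2^l\leq2\sum_ju_j=\bigO(nE).
\label{eq:classes}
\end{equation}
For $j\in V_l$, Theorem~\ref{thm:search}(ii) finds all wrong entries of row $j$ with $\softO(\sqrt{n2^l})$ queries.
This reveals the row, and hence the exact value of $\rho(j)$.
By uncomputing, we can compare $\rho(j)$ with a given number at the same cost, in superposition over $j\in V_l$.

\emph{Stage 3: following the parents.}
Call a class small if $|V_l|\leq H$, and large otherwise.
Read the row of the starting element directly, and recover all rows in the small classes.
By Eq.~\eqref{eq:classes}, a small class costs
$\softO(|V_l|\sqrt{n2^l})\leq\softO(\sqrt{H|V_l|\,n2^l})=\softO(n\sqrt{HE})$.

Suppose that the walk is at an element $i$ whose row is known.
In each large class, list the elements within distance $\delta_c$ of $i$ that have not been discarded, ordered by distance and then by index.
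Use Theorem~\ref{thm:search}(iv) to find the first one with density above $\rho(i)$, and recover its row.
Discard the elements that precede it, or the whole list if there is none.
The density increases along the walk, so a discarded element can never be a later parent.
The parent of $i$, if it exists, is therefore either one of the elements just found or a member of a small class.
We can identify it without further queries, and its row is already known.

The walk visits at most $H+1$ elements.
If $r_t$ members of a large class $V_l$ are discarded at step $t$, then $\sum_tr_t\leq|V_l|$.
By the Cauchy--Schwarz inequality, the cost of this class is, up to logarithms,
\begin{equation}
\sqrt{n2^l}\sum_t\sqrt{r_t+1}\leq\sqrt{n2^l(H+1)(|V_l|+H+1)}=\bigO(n\sqrt{HE}).
\end{equation}
We run this stage afresh for each of the two given elements.

There are $\softO(n^2)$ subroutine calls, and each coherent call is within $\bigO(n^{-10})$ in norm of its ideal action.
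The total error is therefore $o(1)$, and we abort if the query budget is exceeded.
If $H$ is unknown, we try $H=1,2,4,\dots$, capped at $n$, until both walks finish within $H$ steps.

\begin{claim}\label{cl:upper}
For any kernel and thresholds, and any known family of at most $2^{nb}$ distance matrices, decision clustering on inputs of height at most $H$ can be solved with $\softO(\T(n,b,H))$ quantum queries.
\end{claim}

\section{A hard formula}\label{sec:formula}

We now construct a monotone DNF
\begin{equation}
f(y)=\bigvee_{j=1}^{N}\ \bigwedge_{i\in A_j}y_i,\qquad y\in\{0,1\}^q,\quad N=q^2,\quad|A_j|=k,
\end{equation}
that needs almost $q$ quantum queries.
Fix $0<\epsilon<1$ and set
\begin{equation}
r=\lceil3/\epsilon\rceil,\qquad k=\lceil4(r+2)/\epsilon\rceil,\qquad T=\lfloor q^{1-\epsilon}\rfloor .
\end{equation}
In this section $q$ is large, and implied constants depend on $\epsilon$.

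\subsection{Expanding terms}

We need $k$-element sets $A_j\subseteq[q]=\{1,\dots,q\}$ with two properties.
\begin{enumerate}
\item[(E1)] Every $J\subseteq[N]$ with $|J|\leq2T$ satisfies $|\bigcup_{j\in J}A_j|\geq(k-r)|J|$.
\item[(E2)] Every variable belongs to at most $2kq$ of the sets.
\end{enumerate}
Independent uniform sets have both properties with probability $1-o(1)$.
Property (E2) follows from a Chernoff bound, since the mean is $kq$.
For (E1), fix $J$ of size $s\leq2T$ and reveal the $ks$ elements of its sets one at a time.
Each repeats an earlier one with conditional probability at most $ks/(q-k)=\bigO(q^{-\epsilon})$.
The probability of at least $rs$ repeats is thus at most $2^{ks}\bigO(q^{-\epsilon})^{rs}=\bigO(q^{-3})^s$.
Summing over the at most $q^{2s}$ choices of $J$, and over $s\geq1$, gives $o(1)$.

\subsection{A smooth closure}

Given a set $S$ of at most $T$ variables, we want to flag the terms that have at least $r+2$ variables in $S$.
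One new variable could raise many such flags at once.
We therefore replace the flags by a vector $z(S)\in[0,1]^N$ that moves slowly in Euclidean norm.
It is a fractional version of the closure used with expanders in proof complexity \cite{AR}, obtained by quadratic regularization as in submodular optimization \cite{Bach}.

Put $m_i(z)=\max\{z_j:i\in A_j\}$, with an empty maximum equal to zero, and define
\begin{equation}
\Psi_S(z)=\sum_{i\notin S}m_i(z)-(k-r-1)\sum_jz_j+\frac12\|z\|_2^2 .
\end{equation}
For each $S$ with $|S|\leq T$, fix a minimizer $z(S)$ of $\Psi_S$ over the compact set of vectors in $[0,1]^N$ with at most $2T$ nonzero entries.

Let $J$ be the support of $z(S)$, and lower all entries in $J$ by a small $\theta>0$.
By (E1), the first sum falls by at least $\theta((k-r)|J|-|S|)$.
The linear term rises by $\theta(k-r-1)|J|$, and the quadratic term does not rise.
Minimality therefore forces $|J|\leq|S|$.

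Next, suppose that $|A_j\cap S|\geq r+2$ and $z_j(S)<1$.
Raising $z_j$ by a small $\theta$ is allowed, since the support then has size at most $T+1$.
This changes $\Psi_S$ by at most
\begin{equation}
\theta(k-r-2)-\theta(k-r-1)+\theta z_j(S)+\theta^2/2<0,
\end{equation}
which contradicts minimality.

Finally, let $S'=S\cup\{i\}$ with $i\notin S$ and $|S'|\leq T$, and write $z=z(S)$ and $z'=z(S')$.
Both supports have size at most $T$, so the segment from $z$ to $z'$ is feasible.
Each objective is a convex function plus $\frac12\|\cdot\|_2^2$ and is minimized on this segment at an endpoint.
Hence
\begin{equation}
\Psi_S(z')-\Psi_S(z)\geq\tfrac12\|z-z'\|_2^2,\qquad
\Psi_{S'}(z)-\Psi_{S'}(z')\geq\tfrac12\|z-z'\|_2^2 .
\end{equation}
Since $\Psi_S-\Psi_{S'}=m_i$, adding these gives $\|z-z'\|_2^2\leq m_i(z')-m_i(z)\leq\|z-z'\|_2$.
We have shown the following.

\begin{claim}\label{cl:closure}
On sets of size at most $T$, the map $S\mapsto z(S)\in[0,1]^N$ has three properties.
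(a) $z(S)$ has at most $|S|$ nonzero entries.
(b) $z_j(S)=1$ whenever $|A_j\cap S|\geq r+2$.
(c) $\|z(S)-z(S')\|_2\leq1$ whenever $S$ and $S'$ differ in one element.
\end{claim}

\subsection{Planting a term}

Let the bits $y_i$ be independent and equal to $1$ with probability $p=(100N)^{-1/k}$.
Then $f(y)=1$ with probability at most $1/100$.
We show that a $T$-query algorithm barely notices when a typical term is forced to be true.
The argument follows the state in the Fourier basis of the input, in the spirit of \cite{BR,Zhandry}.

The functions $\phi_S(y)=\prod_{i\in S}\bigl((y_i-p)/\sqrt{p(1-p)}\bigr)$ form an orthonormal basis.
Write a vector-valued function of $y$ as $\psi=\sum_S\phi_S\psi_S$, with
$\|\psi\|^2=\mathbb E_y\|\psi(y)\|^2=\sum_S\|\psi_S\|^2$.
A query is $O=\Pi_0+\sum_{i=1}^q(-1)^{y_i}\Pi_i$, for mutually orthogonal projectors that sum to the identity.
We have
\begin{equation}
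(-1)^{y_i}\phi_S=\pm(1-2p)\,\phi_S+\alpha\,\phi_{S\triangle\{i\}},\qquad\alpha=-2\sqrt{p(1-p)}.
\label{eq:query}
\end{equation}
So the state $\psi^t$ after $t$ queries involves only sets with $|S|\leq t$.

For each term $j$ we define three linear operators.
The operator $Z_j$ multiplies $\psi_S$ by $z_j(S)$.
The operator $D_j$ deletes the coefficients with $S\cap A_j\neq\emptyset$.
The operator $R_j$ substitutes $1$ for all variables in $A_j$, so that
\begin{equation}
R_j\psi=\sum_{S\cap A_j=\emptyset}\phi_S\sum_{U\subseteq A_j}\left(\frac{1-p}{p}\right)^{|U|/2}\psi_{S\cup U}.
\end{equation}
If $\psi_S=0$ whenever $|S\cap A_j|>r+2$, then Cauchy--Schwarz in the inner sum gives
\begin{equation}
\|R_j\psi\|^2\leq K\|\psi\|^2,\qquad K=2^kp^{-(r+2)}=\bigO(q^{\epsilon/2}).
\label{eq:restrict}
\end{equation}
For a family of functions $v_j$, write $\rms(v_j)=(N^{-1}\sum_j\|v_j\|^2)^{1/2}$.
This is a norm on such families.

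We first bound $\rms(R_jZ_j\psi^t)$.
It is zero at $t=0$, because $z(\emptyset)=0$, and unitaries that do not depend on $y$ leave it unchanged.
For a state $\psi$ just before a query, we have
\begin{equation}
R_jZ_jO\psi=R_jOZ_j\psi+R_j[Z_j,O]\psi .
\end{equation}
The first summand has norm $\|R_jZ_j\psi\|$, since $O$ is unitary for every $y$.
For the second, Eq.~\eqref{eq:query} gives
\begin{equation}
[Z_j,O]\psi=\alpha\sum_S\sum_{i=1}^q\bigl(z_j(S\triangle\{i\})-z_j(S)\bigr)\,\phi_{S\triangle\{i\}}\,\Pi_i\psi_S .
\end{equation}
The summands are mutually orthogonal and $|\alpha|\leq1$.
Claim~\ref{cl:closure}(c) thus yields $\sum_j\|[Z_j,O]\psi\|^2\leq\sum_{S,i}\|\Pi_i\psi_S\|^2\leq1$.
If $S\triangle\{i\}$ meets $A_j$ in more than $r+2$ variables, both values of $z_j$ equal $1$ by Claim~\ref{cl:closure}(b), and the summand vanishes.
So Eq.~\eqref{eq:restrict} applies, and each query adds at most $\sqrt{K/N}$.
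The final state $\psi=\psi^T$ therefore satisfies
\begin{equation}
\rms(R_jZ_j\psi)\leq T\sqrt K/q=o(1).
\label{eq:high}
\end{equation}

Since $R_jD_j=D_j$, we can write
\begin{equation}
R_j\psi-\psi=R_jZ_j\psi+R_j(1-Z_j-D_j)\psi-(1-D_j)\psi .
\label{eq:split}
\end{equation}
The operators $1-Z_j-D_j$ and $1-D_j$ multiply each $\psi_S$ by a number in $[-1,1]$.
For fixed $S$, this number is nonzero for at most $2kqT+T$ values of $j$, by (E2) and Claim~\ref{cl:closure}(a).
For $1-Z_j-D_j$ it is zero whenever $|S\cap A_j|\geq r+2$, so Eq.~\eqref{eq:restrict} applies again.
Each of the last two terms of Eq.~\eqref{eq:split} thus has squared $\rms$ at most $K(2kqT+T)/N=\bigO(q^{-\epsilon/2})$.

Together with Eq.~\eqref{eq:high}, this shows that $\|R_j\psi-\psi\|=o(1)$ for some $j$.
Let $\Pi$ be the accepting projector.
If the algorithm computed $f$, we would have $\|\Pi\psi\|^2\leq1/3+1/100$ and $\|\Pi R_j\psi\|^2\geq2/3$, a contradiction.

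\begin{claim}\label{cl:dnf}
For every $0<\epsilon<1$ there is a $k$ such that, for all large $q$, some monotone DNF $f$ on $q$ variables, with $q^2$ terms of $k$ variables each, has $Q(f)\geq q^{1-\epsilon}$.
\end{claim}

\section{Hard datasets}\label{sec:data}

We next make DPC evaluate the parity of $h$ copies of a formula.
Let $f$ be any monotone DNF on $q$ variables with $N\geq q$ terms of $k$ variables each.
A \emph{label} is a pair $(t,i)\in[h]\times[q]$.
An \emph{encoding of load $s$} of an array $y\in\{0,1\}^{h\times q}$ is a list of sets of labels $B_1,\dots,B_m$ such that
\begin{equation}
|B_v|\leq s\quad\text{for all }v,\qquad
\#\{v:(t,i)\in B_v\}=a+4y_{t,i}\quad\text{for all }(t,i).
\label{eq:encoding}
\end{equation}
Here $h,m,s\geq1$ and $0\leq a\leq m$ are fixed integers, and we write $y_t$ for row $t$ of $y$.
We assume that $n$ is large and $hN+m\leq cn$ for a small constant $c>0$.
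Constants in this section may depend on $k$ and, for Chebyshev data, on the kernel.

\subsection{The forest}

The dataset consists of a \emph{skeleton}, on which the walk takes place, and of \emph{voters}, which set the densities.
The skeleton has two rails $\sigma\in\{0,1\}$.
Each rail has a \emph{gate} $g_{t,\sigma}$ for every stage $t\in[h+1]$.
It also has a \emph{bundle} $P_{t,\sigma}$ of $N$ \emph{candidates}, one per term of $f$, for every $t\in[h]$.
A gate and its bundle, if it has one, form a \emph{group}.
In the next two subsections we place the points so that, for some $\delta_1<\delta_c$, the following conditions hold.
\begin{enumerate}
\item[(G1)] Points in the same group are within distance $\delta_1$.
\item[(G2)] The distance from $g_{t,\sigma}$ to $g_{t+1,\sigma}$, and from each point of $P_{t,\sigma}$ to $g_{t+1,1-\sigma}$, lies in $(\delta_1,\delta_c]$.
\item[(G3)] All other pairs of distinct elements are farther apart than $\delta_c$.
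\item[(G4)] Each entry of $M$ between a skeleton point and a voter takes one of two fixed values, \emph{near} or \emph{far}, as prescribed below. The difference $\gamma=\chi(\text{near})-\chi(\text{far})$ is a positive constant. All other entries are independent of the encoding.
\item[(G5)] The contribution $\beta_u$ of the skeleton to the density of a skeleton point $u$ is fixed in advance and constant on each bundle.
\end{enumerate}

For $\kappa\in[k]$, the $\kappa$th label of a candidate at stage $t$ is $(t,i)$, where $i$ is the $\kappa$th variable of its term.
All $k$ labels of a gate equal a dummy label that belongs to no $B_v$.
For each $\kappa\in[k]$ and $v\in[m]$ there is a voter of type $\kappa$ with set $B_v$.
It is near exactly those skeleton points whose $\kappa$th label lies in $B_v$.
By Eq.~\eqref{eq:encoding}, a candidate at stage $t$ is near $ka+4\nu$ of these voters, where $\nu$ counts the variables of its term that are true in $y_t$.
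A gate is near none of them.

We add \emph{tuning} voters, so that each skeleton point $u$ is near exactly $o_u$ of them.
Up to a common additive constant, $\rho(u)/\gamma$ equals $\beta_u/\gamma$ plus the number of voters near $u$.
Call this sum the score of $u$.
Put $K_t=\lceil\max_u\beta_u/\gamma\rceil+km+(4k+2)t$.
We can choose the integers $o_u\geq0$, independently of the encoding and constant on bundles, so that the scores at stage $t$ lie in
\begin{equation}
K_t+4\nu+[0,1)\quad\text{for candidates},\qquad K_t+4k-2+[0,1)\quad\text{for gates}.
\label{eq:scores}
\end{equation}
These offsets are $\bigO(hN+m)$, and we will realize them with $\bigO(hN+m)$ tuning voters.
For small $c$ there are at most $n$ points so far.
We reach exactly $n$ by adding voters of type $1$ with empty sets, and we take $\rho_c$ below all densities.

By Eq.~\eqref{eq:scores}, every stage is denser than the preceding one.
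A candidate is denser than its gate if its term is satisfied, and less dense otherwise.
Candidates in one bundle with equal $\nu$ have equal density.
Conditions (G1)--(G3) now determine the following moves.
\begin{itemize}
\item A voter has no parent and no child.
\item For $t\leq h$, the parent of $g_{t,\sigma}$ is a satisfied candidate of $P_{t,\sigma}$ if $f(y_t)=1$, and is $g_{t+1,\sigma}$ otherwise.
\item The parent of a satisfied candidate of $P_{t,\sigma}$ is $g_{t+1,1-\sigma}$.
\item The parent of any other candidate is its gate, or a candidate of its bundle with larger $\nu$.
\item The two gates at stage $h+1$ are roots.
\end{itemize}
The height is therefore at most $2h+k$.
The walk from $g_{1,0}$ changes rail at stage $t$ exactly when $f(y_t)=1$.
Hence $g_{1,0}$ and $g_{h+1,0}$ share a cluster if and only if $f(y_1)\oplus\dots\oplus f(y_h)=0$.

\subsection{Euclidean data}

Call each gate and each bundle a \emph{site}.
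Classify the sites by their kind, their rail, and their stage modulo $4$.
The pairs in (G1) and (G2) define a graph of maximum degree at most $4$ on these $16$ classes.
If $A$ is its adjacency matrix, then $I+A/4$ is positive semidefinite.
It is thus the Gram matrix of unit vectors in $\R^{16}$, whose squared distances are $3/2$ along edges and $2$ otherwise.
Give each site the vector of its class, followed by the coordinate $t/\sqrt8$.

A gate and its own bundle are now at squared distance $3/2$, and the pairs in (G2) are at squared distance $13/8$.
Any other two sites in adjacent classes are at least three stages apart, and two sites in the same class are at least four stages apart.
So all remaining pairs of sites are at squared distance at least $2$.
After scaling by $64$, the three kinds of distance are $78.3\ldots$, $81.5\ldots$, and at least $90.5$.
We take $\delta_1=80$ and $\delta_c=85$, and put each candidate at the site of its bundle.

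Let $R=n^3$.
Add a non-negative coordinate that lifts the skeleton to the sphere of radius $3R$ in $\R^{18}$.
This changes distances by $\bigO(n^2/R)=o(1)$.
Place the voters on the circle of radius $4R$ about the origin in an orthogonal plane, with mutual distances that exceed $100$ and are not integers.
Every voter is then at distance exactly $5R$ from every skeleton point.
We use the step kernel with $d_c=5R$, so that $\beta_u$ is the size of the skeleton.

To tilt these distances, we need vectors $a_u$ for skeleton points and $b_v$ for voters whose inner product is positive on near pairs and negative on far pairs.
We use the polynomial construction of \cite{AFR}.
Identify the labels with distinct integers.
The vector $a_u$ lists the powers $\lambda^0,\dots,\lambda^{2s}$ of each of the $k$ labels $\lambda$ of $u$, followed by $(o_u,1)$.
A voter of type $\kappa$ with set $B$ has, in block $\kappa$, the coefficients of
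\begin{equation}
\lambda\mapsto\frac12-\prod_{\mu\in B}(\lambda-\mu)^2,
\end{equation}
and zeros elsewhere.
This polynomial is positive on $B$ and negative at all other integers.
The tuning voter number $\tau=1,\dots,\max_uo_u$ has $(1,\frac12-\tau)$ in the last block and zeros elsewhere.

Append $\theta a_u$ to each skeleton point and $\theta b_v$ to each voter, and rescale the old coordinates of each point to keep its norm.
The squared distance between $u$ and $v$ becomes
\begin{equation}
25R^2-2\theta^2\langle a_u,b_v\rangle .
\end{equation}
There are finitely many encodings, so one sufficiently small $\theta>0$ has the following effects for all of them.
The rounded distance is $5R-1$ on near pairs and $5R$ on far pairs, which gives $\gamma=1$.
The rounded distances between voters are unchanged, and (G1)--(G3) still hold.
The skeleton does not depend on the encoding at all, so (G4) and (G5) hold too.
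The dimension is $22+k(2s+1)$, and the diameter is at most $8R<n^4$.

\subsection{Chebyshev data}

Here we prescribe all distances exactly.
They are $4$ between distinct points of a group, $5$ for the pairs in (G2), $8$ for far pairs, and $6$ for all other pairs of distinct elements, including the near ones.
With $\delta_1=4$ and $\delta_c=5$, conditions (G1)--(G5) hold for any fixed kernel with $\chi(6)>\chi(8)$.

Take disjoint sets $X,Y$ of elements and a value $\ell\in\{4,5,6,8\}$.
A coordinate that equals $0$ on $X$, $\ell$ on $Y$, and $4$ elsewhere separates the pairs in $X\times Y$ by $\ell$, and all other pairs by at most $4$.
It thus suffices to cover the pairs at distance $\ell$ by products $X\times Y$ in which all distances are at least $\ell$.
For $\ell=6$ and $\ell=8$ we use random covers, as in \cite{Alon}.

For $\ell=4$, split the elements according to each bit of their index.
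For $\ell=5$, do the same with the index of the group, counting each voter as a group of its own.

For $\ell=6$, count each voter as a site, and call distinct sites adjacent if their distance is below $6$.
This graph has maximum degree at most $4$.
Put each site in $X$ with probability $1/2$, and let $Y$ consist of the sites that are neither in $X$ nor adjacent to it.
Two given non-adjacent sites are covered with probability at least $2^{-6}$, so $\bigO(\log n)$ products suffice.

For $\ell=8$, fix a type $\kappa$ and select each label, including the dummy, with probability $1/(2s)$.
Let $X$ be the skeleton points whose $\kappa$th label is selected.
Let $Y$ be the voters of type $\kappa$ whose sets contain no selected label.
All pairs in $X\times Y$ are far, and a given far pair of this type is covered with probability at least $\frac1{2s}(1-\frac1{2s})^s\geq\frac1{4s}$.
So $\bigO(s\log n)$ products suffice for each type.
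Finally, arrange the tuning voters in blocks of sizes $2^i\leq\max_uo_u$, with block $i$ near $u$ exactly when bit $i$ of $o_u$ is $1$.
One product per block covers their far pairs.

The three subsections together prove the following.

\begin{claim}\label{cl:embed}
Fix $k$, and a kernel with $\chi(6)>\chi(8)$ for the Chebyshev case.
There are constants $c,C'>0$ such that, for large $n$ and $hN+m\leq cn$, every encoding of load $s$ yields a matrix in $\Euc(d,w)$, with a step kernel, for any $d\geq C's$ and $w\geq4\log_2n$.
It also yields a matrix in $\Cheb(d)$ for any $d\geq C's\log n$.
In each case the height is at most $2h+k$, and two fixed elements share a cluster if and only if $\bigoplus_tf(y_t)=0$.
The parameters of DPC do not depend on the encoding, and each entry of the matrix is a fixed function of at most one bit of the form $[(t,i)\in B_v]$.
\end{claim}

\section{Lower bounds}\label{sec:lower}

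It remains to hide the array $y$ in an encoding of small load.
Fix $0<\epsilon<1/10$, and take $k$ from Claim~\ref{cl:dnf} and $c,C'$ from Claim~\ref{cl:embed}.
Let $s=\lfloor d/C'\rfloor$ for Euclidean data and $s=\lfloor d/(C'\log n)\rfloor$ for Chebyshev data.
Assume that $n$ is large, $s\geq3/\epsilon$, and $2k+4\leq H\leq n$.
Set
\begin{equation}
h=\min\left\{\left\lfloor\frac{H-k}2\right\rfloor,\lfloor n^{1-3\epsilon}\rfloor\right\},\qquad
q=\left\lfloor\sqrt{\frac{n^{1-2\epsilon}}h}\right\rfloor,\qquad
L=\left\lceil\frac{n^\epsilon hq}s\right\rceil,\qquad
G=2\left\lfloor\frac{cn}{4L}\right\rfloor .
\end{equation}
Then $q\geq\lfloor n^{\epsilon/2}\rfloor$ and $hq\leq hq^2\leq n^{1-2\epsilon}$.
It follows that $L\leq n^{1-\epsilon}+1$ and that $G=\Theta(n/L)$ tends to infinity.
With $m=GL$ we have $hq^2+m\leq cn$.
Also $h=\Omega(n^{-3\epsilon}H)$, so
\begin{equation}
hq=\Omega\left(n^{-5\epsilon/2}\sqrt{nH}\right).
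\label{eq:hq}
\end{equation}

Let $f$ be the formula of Claim~\ref{cl:dnf}, and consider
\begin{equation}
F=\mathrm{XOR}_h\circ f\circ\mathrm{GAP}_G\circ\mathrm{OR}_L .
\end{equation}
An input of $F$ has one block of $L$ bits for each $(t,i,g)\in[h]\times[q]\times[G]$.
Let $y_{t,i}$ be the outputs of the $\mathrm{GAP}_G$ functions.
Apply an independent uniformly random cyclic shift to every block.
For $v=(g,l)\in[G]\times[L]$, let $B_v$ be the set of labels $(t,i)$ whose shifted block $(t,i,g)$ has a $1$ in position $l$.

Each label $(t,i)$ lies in exactly $G/2+4y_{t,i}$ of these sets.
The size of $B_v$ is a sum of $hq$ independent indicators, each of mean at most $1/L$.
Hence, for every valid input,
\begin{equation}
\Pr[\,|B_v|\geq s\,]\leq\left(\frac{e\,hq}{sL}\right)^s\leq(e\,n^{-\epsilon})^s\leq n^{-2}.
\end{equation}
With probability at least $1-1/n$, the sets therefore form an encoding of load $s$ with $a=G/2$.

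By Claim~\ref{cl:embed}, an algorithm for decision clustering then evaluates $F$.
Each of its distance queries is simulated by at most two queries to the input of $F$, and a constant number of repetitions absorbs the extra error $1/n$.
By Theorem~\ref{thm:comp}, the number of distance queries is
\begin{equation}
\Omega\left(h\,q^{1-\epsilon}\,G\sqrt L\right)
\geq\Omega\left(n^{1-\epsilon}\frac{hq}{\sqrt L}\right)
\geq\Omega\left(n^{1-\epsilon}\min\left\{hq,\ n^{-\epsilon/2}\sqrt{s\,hq}\right\}\right).
\end{equation}
By Eq.~\eqref{eq:hq} and $s=\Omega(d/\log n)$, this is at least $n^{-4\epsilon}\T(n,d,H)$ for large $n$.
Renaming $\epsilon$ gives our main result.

\begin{claim}\label{cl:lower}
For every $\epsilon>0$ there is a constant $C$ with the following property.
For $C\leq H\leq n$ and suitable thresholds, decision clustering on inputs of height at most $H$ requires at least
\begin{equation}
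n^{-\epsilon}\min\left\{n^{5/4}\,d^{1/2}\,H^{1/4},\ n^{3/2}\,H^{1/2}\right\}
\end{equation}
quantum queries in each of these settings:
\begin{enumerate}
\item[(a)] $\Euc(d,w)$ with $d\geq C$ and $w\geq4\log_2n$, for the step kernel with a suitable cutoff;
\item[(b)] $\Cheb(d)$ with $d\geq C\log n$, for any fixed kernel with $\chi(6)>\chi(8)$, on which $C$ may also depend.
\end{enumerate}
\end{claim}

Setting (b) includes the step kernel with $d_c=7$ and every Gaussian kernel of fixed width.
Up to the factor $n^\epsilon$ and logarithms, Claim~\ref{cl:upper} matches this bound in setting (b), and in setting (a) whenever $w$ is polylogarithmic.
The case $H=n$ also shows that full clustering needs $n^{-\epsilon}\min\{n^{3/2}d^{1/2},n^2\}$ queries.
For that problem, learning the entire matrix \cite{Kothari} is thus nearly optimal in the same settings.

For classical algorithms a simpler encoding suffices.
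Apply Claim~\ref{cl:embed} with $h=k=s=1$ and $a=0$, let $f$ be the OR of $q=\lfloor cn/2\rfloor$ variables, and divide $m=4\lfloor cn/8\rfloor$ sets into quadruples.
Given a $q\times(m/4)$ array of bits containing at most one $1$, put the label $(1,i)$ in the four sets of quadruple $l$ exactly when the bit $(i,l)$ is $1$.
Decision clustering then tells whether the array contains a $1$.
This is unstructured search among $\Omega(n^2)$ positions.

\begin{claim}\label{cl:classical}
In both settings of Claim~\ref{cl:lower}, with $C$ large enough, randomized classical algorithms need $\Omega(n^2)$ queries, even on inputs of height at most $3$.
\end{claim}

\section{Conclusions}\label{sec:concl}

In the settings of Claim~\ref{cl:lower}, with polylogarithmic precision, we have determined the quantum query complexity of decision clustering up to a factor $n^\epsilon$.
When the dimension is also polylogarithmic, the bound $n^{3/2}H$ of Ref.~\cite{MBO} improves to $n^{5/4}H^{1/4}$, and no further power of $n$ can be saved.
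The height of the trees is therefore a real source of difficulty, but on such data it never removes the quantum advantage.

The lower bounds concern the worst case.
Our datasets have normalized density gaps of order $1/n$, so they do not conflict with the faster algorithms of \cite{SM} for well-separated densities.
Rounding is also essential in the Euclidean case.
With exact distances, a classical algorithm can locate each point from at most $d+1$ reference points, using $\bigO(nd)$ queries in total.
The Chebyshev datasets involve no rounding.

Two questions remain open.
The first is whether the exponent $5/4$ is already correct in a specific small dimension, such as the plane, since our constant $C$ grows as $\epsilon$ shrinks.
The second concerns running time.
Stage 1 of our algorithm inspects a family of exponential size, and we do not know an efficient replacement for it, even for rounded Euclidean distances.

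\end{document}
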